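\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\Hi}{{\cal H}_\infty}
\newcommand{\Lxi}{\mathcal{L}_{\xi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tD}{\tilde\Delta}
\newcommand{\seeapp}{\noindent\textbf{Proof.\ } See the Appendix.}

\title{\LARGE \bf Computing $\Hi$ Norms of Retarded Systems with a Fixed
Number of Delays in Time Sublinear in the Delay--Bandwidth Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the worst-case cost of computing the $\Hi$ norm of a retarded
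system with $m$ pointwise state delays, rational data and no characteristic
root on the imaginary axis. Frequency sweeps and uniformly accurate rational
models have a worst-case cost at least proportional to $K$, the product of
the largest delay and the frequency range to be searched. We show that, for
fixed $m$ and any $\delta\in(0,1)$, this factor can be lowered to
$K^{(m-1+\delta)/(m+1)}$. The remaining factor is polynomial in the size of
the data, the number of digits requested and the logarithm of a resolvent
bound, and its degree does not depend on $m$. The unstable characteristic
roots are counted within the same bound. The level set test is turned into a
count of lattice points in semialgebraic sets, for which we give a sublinear
algorithm that needs neither convexity nor smoothness. Finally we show that,
under the Strong Exponential Time Hypothesis, an algorithm whose polynomial
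factor has degree $c\geq2$ cannot have an exponent below $1-c/m$. For large
fixed $c$ the best exponent is then $1-\Theta(1/m)$.
\end{abstract}

\section{Introduction}
The $\Hi$ norm measures both the disturbance attenuation and the robustness
of a linear system, and a design procedure has to evaluate it many times.
Without delays this is done by level set methods, which test a Hamiltonian
matrix for imaginary eigenvalues \cite{byers,bbk,bs}.

Gumussoy and Michiels \cite{gm,mg} carried these methods over to the
retarded system
\begin{equation}\label{eq:G}
\begin{aligned}
G(s)&=C\Delta(s)^{-1}B+D,\\
\Delta(s)&={\textstyle sI-A_0-\sum_{i=1}^m A_ie^{-\tau_is}},
\end{aligned}
\end{equation}
with $n$ states, $n_u$ inputs and $n_y$ outputs. They replace the
Hamiltonian matrix by an infinite-dimensional operator $\Lxi$, predict the
norm from a spectral discretization of $\Lxi$, and correct the prediction by
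a local iteration. Other approaches use Pad\'e or Legendre-tau models
\cite{scholl} or frequency sampling \cite{an}; see \cite{tds} for software.

To certify a global maximum, such methods resolve the oscillations of the
exponentials at all frequencies where a peak might lie. Put
\[
{\textstyle \gamma=\sup_{\omega\in\R}\sigma_1(G(j\omega)),\qquad
R=\sum_{i=0}^m\|A_i\|.}
\]
For a stable system $\gamma$ is the $\Hi$ norm. Since
\begin{equation}\label{eq:tail}
\sigma_1(G(j\omega))\leq\|D\|+\frac{\|B\|\|C\|}{\omega-R},\qquad\omega>R,
\end{equation}
the number of oscillations to be examined for accuracy $\eps$ is of the
order of the \emph{delay--bandwidth product}
\begin{equation}\label{eq:K}
K=1+\tau_{\max}\Big(R+\frac{\|B\|\|C\|}{\gamma-\|D\|+\eps}\Big).
\end{equation}
This number is large for stiff systems and long delays, and it can be
exponential in the length of the input.

In this paper we ask whether a cost proportional to $K$ belongs to the
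problem or only to the methods. The hardness results of Toker and \"Ozbay
\cite{to} do not decide this, since they concern uncertain delays whose
number is unbounded. For a single delay, crossing-frequency methods
\cite{wm} count unstable roots without visiting each oscillation. For two or
more arbitrary delays we know of no earlier worst-case bound that is
sublinear in $K$ and polynomial in the number of digits.

Section~\ref{sec:main} states the results. For fixed $m$, rational data and
no root on the imaginary axis, the exponent of $K$ can be brought
arbitrarily close to $(m-1)/(m+1)$. This is $1/3$ for two delays and $1/2$
for three. Under a standard complexity hypothesis, and for a polynomial
cofactor of fixed degree, no saving of larger order than $1/m$ is possible.

Section~\ref{sec:count} contains the main tool, an algorithm that counts the
integer points of a semialgebraic set. Section~\ref{sec:lattice} reduces the
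level set test to such counts. The resulting algorithm is given in
Section~\ref{sec:alg}, followed by an example and conclusions in
Sections~\ref{sec:ex} and~\ref{sec:conc}.

\textbf{Notation:}\\[1mm]
\begin{tabular}{rl}
$j:$ & imaginary unit,\\
$\sigma_i(A):$ & $i^{\rm th}$ largest singular value of $A$,\\
$\|A\|,\ |x|:$ & spectral norm, Euclidean norm,\\
$A^*:$ & conjugate transpose of $A$,\\
$\mathbf e_i:$ & $i^{\rm th}$ unit vector,\\
$\{x\}:$ & fractional part of $x\in\R$,\\
$\mathrm{aff}\,F:$ & affine hull of the set $F$,\\
$\tau_{\max}:$ & largest delay.
\end{tabular}

\section{Complexity of the $\Hi$ Norm}\label{sec:main}

The entries of all matrices and the delays $\tau_i>0$ are rational numbers
of at most $\ell$ bits, and $\eps\leq1/2$ is a power of two. Time means the
number of bit operations. Define
\[
{\textstyle \kappa=\sup_{\omega\in\R}\|\Delta(j\omega)^{-1}\|,\qquad
K_0=1+\tau_{\max}R,}
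\]
\[
L=n+n_u+n_y+\ell+\log_2(2+\kappa)+\log_2(1/\eps).
\]
The number $\kappa$ is finite exactly when $\det\Delta$ has no imaginary
zero. It is not given to the algorithm. In statements about stability alone
we take $\eps=1/2$.

\begin{theorem}\label{thm:upper}
For every $\delta\in(0,1)$ there is a constant $c=c(\delta)$ with the
following property. Fix $m\geq1$ and let
\begin{equation}\label{eq:alpha}
\alpha=\frac{m-1+\delta}{m+1}.
\end{equation}
There is a deterministic algorithm which, for every system (\ref{eq:G}) with
$m$ delays, rational data and $\kappa<\infty$, computes
\begin{enumerate}
\item[(i)] the number of zeros of $\det\Delta$ in the open right half-plane,
with multiplicity, in time $O(K_0^{\alpha}L^c)$;
\item[(ii)] a rational $\xi$ with $|\xi-\gamma|\leq\eps$, in time
$O(K^{\alpha}L^c)$.
\end{enumerate}
The implied constants depend only on $m$ and $\delta$. If $\kappa=\infty$,
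the algorithm runs forever and gives no answer.
\end{theorem}
\seeapp

No Diophantine or genericity condition is placed on the delays, and the
peaks of the singular value plot may be degenerate or very narrow.

The Strong Exponential Time Hypothesis (SETH) \cite{ip} states that there is
no $\theta<1$ such that, for every $k$, satisfiability of $k$-CNF formulas
in $N$ variables is decidable in time $O(2^{\theta N})$.

\begin{theorem}\label{thm:lower}
Assume SETH. Fix $m$, $c\geq2$ and $0\leq a<1-c/m$. Among deterministic
algorithms for systems (\ref{eq:G}) with $m$ delays and rational data,
\begin{enumerate}
\item[(i)] none computes $\gamma$ within $\eps=1/8$ in time $O(K^aL^c)$,
even for exponentially stable single-input single-output systems with $D=0$;
\item[(ii)] none accepts every exponentially stable system in time
$O(K_0^aL^c)$ while accepting no other system.
\end{enumerate}
\end{theorem}
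\seeapp

The two theorems can be compared because $c(\delta)$ is independent of $m$.
Taking $\delta=1/2$ gives the following.

\begin{corollary}
Let $c\geq\max\{2,c(1/2)\}$, and let $\alpha^*(m,c)$ be the infimum of the
$a\geq0$ for which the task in Theorem~\ref{thm:upper}(ii) can be done
deterministically in time $O(K^aL^c)$. Under SETH,
\[
1-\frac cm\ \leq\ \alpha^*(m,c)\ \leq\ 1-\frac{3}{2(m+1)}
\qquad\text{for all }m.
\]
\end{corollary}

\section{Integer Points in Semialgebraic Sets}\label{sec:count}

A semialgebraic set is given by a Boolean combination of sign conditions on
rational polynomials, written in dense form.

\begin{theorem}\label{thm:count}
Fix $d\geq1$ and $\frac{d-1}{d+1}<\beta\leq1$. Given a semialgebraic set
$S\subset\R^d$ and positive integers $X_1,\ldots,X_d$, of total bit length
$L'$, the number of points $l\in S\cap\Z^d$ with $|l_i|\leq X_i$ for all $i$
can be computed in time
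\[
O\big((X_1\cdots X_d)^{\beta}\,(L')^{c'}\big),
\]
where $c'$ and the implied constant depend only on $d$ and $\beta$.
\end{theorem}
\seeapp

For convex $S$, the existence of an integer point is decidable in polynomial
time in fixed dimension \cite{kp}. Without convexity it is NP-hard already
for $d=2$ \cite{ma}. The exponent $(d-1)/(d+1)$ is the one in Andrews' bound
on the number of vertices of a convex lattice polytope \cite{andrews}.

Away from the boundary of $S$, counting is a polyhedral problem. The next
lemma confines the boundary to thin slabs.

\begin{lemma}\label{lem:slab}
Fix $d$. Let $1\leq e\leq d$, let $W\subset\R^e$ be the zero set of a
nonzero rational polynomial of degree at most $p$, where $p\geq1$, and let
$1/h\geq d$ be an integer. Then $W\cap[-2,2]^e$ is covered by at most
$\Lambda h^{-(e-1)}$ closed polytopes of volume at most $\Lambda h^{e+1}$
each, where $\Lambda=(2p)^{O(1)}$ does not depend on the coefficients. Each
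polytope is given by $2e+2$ inequalities of $O(\log(2/h))$ bits. They can be
computed in time polynomial in $1/h$ and the length of the polynomial.
\end{lemma}
\seeapp

Replacing a curve by nearly straight pieces in order to count lattice points
goes back to Voronoi \cite{voronoi}. Elkies \cite{elkies} combined thin
slabs with lattice reduction to find rational points near curves and
manifolds. The proof of the lemma adapts the argument behind Yomdin's
quantitative Sard theorem \cite{yc}.

The obstacle to a worst-case bound is that a slab of tiny volume may contain
many integer points, all in one hyperplane. We therefore keep $1/h$
polynomially small in size, and repeat the construction inside each slab
after an affine rescaling. A hyperplane rich in integer points is then met
at a coarse scale, where there are few slabs, and it is treated in a lower
dimension.

\section{Lattice Form of the Level Set Test}\label{sec:lattice}

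After rescaling time we may assume $\tau_1=\tau_{\max}=1$. This preserves
$\gamma$, $K$, $K_0$ and the number of unstable roots, and changes $L$ by at
most a constant factor. We write $\omega=2\pi\nu$ and consider
$0\leq\nu\leq M$, where $M$ is a positive integer.

We approximate the exponential over one period only. Let $E_0$ be a
polynomial with Gaussian rational coefficients that approximates
$e^{-2\pi jx}$ on $[0,1]$ and has $E_0(0)=E_0(1)=1$. A rounded Taylor
polynomial with a linear correction will do. Let $E$ be its continuous
$1$-periodic extension, let $\varpi$ be a rational approximation of $2\pi$,
and put
\begin{equation}\label{eq:sur}
\begin{aligned}
\tD(\nu)&={\textstyle j\varpi\nu I-A_0-\sum_{i=1}^mA_iE(\tau_i\nu)},\\
\tilde G(\nu)&=C\tD(\nu)^{-1}B+D.
\end{aligned}
\end{equation}
For $0<\eta<1$ we can achieve
\begin{equation}\label{eq:eta}
\|\tD(\nu)-\Delta(2\pi j\nu)\|\leq\eta,\qquad0\leq\nu\leq M,
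\end{equation}
with degree, bit length and computing time polynomial in
$\log(2M(1+R)/\eta)$.

On the interval $[k,k+1]$ the function $\tD$ is determined by
\[
y(k)=\big(k/M,\{k\tau_2\},\ldots,\{k\tau_m\}\big).
\]
The points $y(0),\ldots,y(M-1)$ are exactly the points in $[0,1)^m$ of the
lattice $\Gamma$ generated by
\begin{equation}\label{eq:gen}
(1/M,\tau_2,\ldots,\tau_m),\ \mathbf e_2,\ \ldots,\ \mathbf e_m.
\end{equation}
The condition that $\sigma_1(\tilde G)$ reaches a level $\xi$ on $[k,k+1]$
is semialgebraic in $y(k)$. Thus the search for imaginary eigenvalues of
$\Lxi$ in \cite{gm} is replaced by a search for points of $\Gamma$ in a
semialgebraic set.

\begin{proposition}\label{prop:tests}
Fix $m$ and $\delta\in(0,1)$, and let $\alpha$ be given by (\ref{eq:alpha}).
Let $\zeta,\xi>0$ be rational, and let $L'$ be the total bit length of the
system data, $E_0$, $\varpi$, $M$, $\zeta$ and $\xi$. Each of the following
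takes time $O(M^\alpha(L')^{c'})$, with $c'$ depending only on $\delta$:
\begin{enumerate}
\item[T1.] deciding whether $\sigma_n(\tD(\nu))>\zeta$ on all of $[0,M]$;
\item[T2.] if T1 holds, deciding whether $\sigma_1(\tilde G(\nu))<\xi$ on
all of $[0,M]$;
\item[T3.] if T1 holds, finding an integer multiple $\Theta$ of $\pi/4$
within $\pi/4$ of the change of $\arg\det\tD$ over $[0,M]$.
\end{enumerate}
\end{proposition}
\seeapp

\section{Algorithm}\label{sec:alg}

Let $|A|_1$ be the sum of the absolute values of the entries of $A$. Put
$\bar R=\sum_{i=0}^m|A_i|_1$ and $g=|B|_1|C|_1$, let $\hat D$ be a rational
number within $\eps/8$ of $\|D\|$, and define
\[
\gamma_M=\max\Big\{\|D\|,\ \max_{0\leq\omega\leq2\pi M}
\sigma_1(G(j\omega))\Big\}.
\]

\begin{algorithm}\label{alg}\ \

{\small
\noindent{\em Input: system data with $\tau_1=\tau_{\max}=1$, accuracy
$\eps$\\
Output: number of unstable roots, approximation $\xi$ of $\gamma$}
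\begin{enumerate}
\item[]\hspace*{-0.6cm}\underline{Stability step:}
\item set $M:=1+\lceil20n\bar R\rceil$ and $\zeta:=1/2$
\item halve $\zeta$ until T1 holds, each time forming (\ref{eq:sur}) with
\[
\eta:=\eps\zeta^2/(100n(1+g))
\]
\item on the first pass only, compute $\Theta$ by T3 and output the integer
nearest to $n/2-\Theta/\pi$
\item[]\hspace*{-0.6cm}\underline{Level set step:}
\item by bisection with T2, find $\xi$ with $|\xi-\gamma_M|\leq\eps/8$
\item if $\hat D+g/M\leq\xi+\eps/2$, output $\xi$ and stop;\\
otherwise double $M$ and go to 2)
\end{enumerate}}
\end{algorithm}

\begin{remark}
As with the method of \cite{gm}, stability is not needed in the level set
step. For an unstable system with $\kappa<\infty$, the output approximates
the $\mathcal L_\infty$ norm.
\end{remark}

\begin{remark}
For $m=1$ the sets to be counted are intervals. Theorem~\ref{thm:count} is
then not needed, and the factor $K^\alpha$ disappears.
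\end{remark}

\section{Example}\label{sec:ex}

We first check that uniformly accurate rational models cannot give a
sublinear bound. The function $G(s)=\rho^2e^{-s}/(s+\rho)^2$ has a
realization (\ref{eq:G}) with $n=2$ and $K\leq1+3\rho$. On $[0,\rho]$ we have
$|G(j\omega)|\geq1/2$, and $G(j\omega)$ is real with alternating signs at
$\lfloor\rho/\pi\rfloor+1$ frequencies. Suppose that a real rational
function $G_N$ of degree $N$ satisfies $|G-G_N|<1/2$ on this band. Then
$\Re\,G_N(j\omega)$ has at least $\lfloor\rho/\pi\rfloor$ positive zeros.
Its numerator is a nonzero even polynomial of degree at most $2N$, so
$N\geq\lfloor\rho/\pi\rfloor$.

To see how the lattice avoids this, take $\tau_1=1$, $\tau_2=0.618034$ and
$M=10^6$. Then $\Gamma$ has the basis
\[
10^{-6}(987,-442),\qquad10^{-6}(610,740).
\]
The phase $\{k\tau_2\}$ jumps from one interval to the next, but it varies
slowly with $l_1$ and $l_2$ when $k=987l_1+610l_2$. The million intervals
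form a planar lattice of spacing about $10^{-3}$. A level curve of moderate
length and curvature is covered by about $M^{1/3}=100$ slabs of size
$10^{-2}\times10^{-4}$, each with the area of one lattice cell. All
intervals outside these slabs are counted in bulk.

\section{Conclusion}\label{sec:conc}
For a retarded system with a fixed number of delays, rational data and no
imaginary characteristic root, stability and the $\Hi$ norm can be
determined without visiting every oscillation of the frequency response.
Under SETH, and for a polynomial cofactor of fixed degree, the saving in the
exponent has the best possible order in $m$.

The lower bound says nothing when $m\leq c$, and we do not prove that
$(m-1)/(m+1)$ is the exact exponent for any given $m\geq2$. The degree
$c(\delta)$ produced by our proof is large, and Algorithm~\ref{alg} has not
been implemented.

\section{Appendix}

We use the following published facts. In the first three, the number of
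variables is fixed.

\textbf{F1} (\cite{collins}, \cite[Ch.~11]{bpr}). A cylindrical algebraic
decomposition (CAD) on whose cells given rational polynomials have constant
signs can be computed in polynomial time. This includes the signs and
quantifier-free descriptions of the cells and their projections. First-order
formulas over $\R$ can be decided, and their quantifiers eliminated, in
polynomial time. For arbitrary real coefficients, the number of cells and
the number and degrees of the resulting polynomials are polynomial in the
number and degrees of the given ones.

\textbf{F2} (\cite[Ch.~5]{yc}). Suppose that a semialgebraic set lies in a
fixed ball, has dimension at most $k$, and meets every affine subspace in at
most $\Lambda$ connected components. Then it meets $O(\Lambda h^{-k})$ cubes
of a grid of mesh $h\leq1$.

\textbf{F3} (\cite{lenstra,barvinok}). In polynomial time one can find an
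integer point of a rational polytope, if there is one, and count all of its
integer points. Strict inequalities are allowed, since they can be made weak
after clearing denominators.

\textbf{F4} (\cite[(1.6), (1.12)]{lll}). From a rational basis
$a_1,\ldots,a_m$ of a lattice $\Gamma\subset\R^m$ one can compute in
polynomial time a basis $b_1,\ldots,b_m$ with
$\prod_i|b_i|\leq2^{m(m-1)/4}\det\Gamma$ and
$|b_i|\leq2^{(m-1)/2}\max_k|a_k|$.

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:slab}.\ }
Here $\Lambda$ denotes a bound of the form $(2p)^{O(1)}$, which may grow
from line to line. Let $Z\subset\R^{2e}$ be the set of pairs $(x,v)$ such
that $x\in W\cap[-3,3]^e$, $|v|=1$, and
\begin{equation}\label{eq:prox}
\mathrm{dist}(x+rv,W)=r\quad\text{for some }r>0.
\end{equation}
Every point of $W\cap[-2,2]^e$ is a limit of first components of pairs in
$Z$. Indeed, $W$ has empty interior, so the point is a limit of points
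outside $W$, and we may take their nearest points in $W$. It therefore
suffices to cover these first components by finitely many closed polytopes.

If (\ref{eq:prox}) holds for $r$ and $0<r'<r$, then $x$ is the only point of
$W$ nearest to $x+r'v$. The map $(x,v,r')\mapsto x+r'v\in\R^e$ is thus
injective on the semialgebraic set of all such triples. This set has
one-dimensional fibres over $Z$, so $\dim Z\leq e-1$. By F1, the affine
sections of $Z$ have at most $\Lambda$ components. By F2, $Z$ meets at most
$\Lambda h^{-(e-1)}$ closed cubes of the grid $h\Z^{2e}$.

Let $Q$ be one of them, with centre $(x_Q,v_Q)$. Then
$|v_Q|\geq1-\sqrt e\,h/2\geq1/2$. Define
\[
J_Q=\{\langle v_Q,x-x_Q\rangle:\ (x,v)\in Z\cap Q\}\subset\R.
\]
We claim that $J_Q$ is a union of at most $\Lambda$ points and intervals,
each of length at most $\Lambda h^2$.

Take a CAD, with $u$ as first coordinate, adapted to the set of $(u,x,v)$
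with $(x,v)\in Z\cap Q$ and $u=\langle v_Q,x-x_Q\rangle$. It splits $J_Q$
into at most $\Lambda$ points and open intervals. Over one such interval $I$
choose a cell in this set. Choose the remaining coordinates one after
another, each as the value of the relevant section or the midpoint of the
relevant sector, which is bounded. This gives a continuous curve
$(x(u),v(u))\in Z\cap Q$ with
\begin{equation}\label{eq:curve}
u=\langle v_Q,x(u)-x_Q\rangle,\qquad u\in I.
\end{equation}
By F1, its graph is described by at most $\Lambda$ polynomials of degree at
most $\Lambda$. After at most $\Lambda$ points are removed from $I$, each
coordinate of $x(u)$ is therefore $C^1$ and monotone on each remaining
subinterval. As the curve stays in $Q$, we get
$\int_I|x'(u)|\,du\leq\Lambda h$.

The curve $x(\cdot)$ lies in $W$. By (\ref{eq:prox}), its distance to a
fixed point $x(u)+rv(u)$ is minimal at the parameter $u$. Hence
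$\langle v(u),x'(u)\rangle=0$ wherever $x'$ exists. Differentiating
(\ref{eq:curve}) gives
\[
1=\langle v_Q-v(u),x'(u)\rangle\leq\sqrt e\,h\,|x'(u)|,
\]
and integration over $I$ proves the claim.

It follows that at most $\Lambda$ of the intervals $[ih^2,(i+1)h^2]$,
$i\in\Z$, meet $J_Q$. For each of them take the polytope
\[
\{x\in x_Q+[-\tfrac h2,\tfrac h2]^e:\
ih^2\leq\langle v_Q,x-x_Q\rangle\leq(i+1)h^2\}.
\]
Its volume is $O(h^{e+1})$, and these polytopes form the required cover. The
number of candidate pairs $(Q,i)$ is polynomial in $1/h$, and each is tested
by F1. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:count}.\ }
Let $F\subset\Z^d$ be finite and nonempty, of affine dimension $e$. Define
$\mu(F)$ as $e!$ times the volume of its convex hull, measured so that the
lattice $\Z^d\cap\mathrm{aff}\,F$ has covolume one. For $e=0$ put
$\mu(F)=1$. This is a positive integer, and
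\begin{equation}\label{eq:mono}
\emptyset\neq F'\subset F\ \Rightarrow\ \mu(F')\leq\mu(F).
\end{equation}
For equal dimensions this is clear. Otherwise add points of $F$ to $F'$,
each raising the dimension by one, until the dimensions agree. Each addition
forms a pyramid and multiplies $\mu$ by its lattice height, which is a
positive integer.

Let $p\leq L'$ bound the sum of the degrees of the polynomials defining $S$.
Let $\Lambda\geq d$ be at least $d!$ times the constant of
Lemma~\ref{lem:slab}. We may assume that
$\delta'=\beta-\frac{d-1}{d+1}\in(0,1]$ is rational. Set
$1/h=\lceil(2\Lambda)^{1/\delta'}\rceil$, which is polynomial in $L'$.

\emph{The recursion.} A call receives a rational polytope $P$ inside the box
and a Boolean combination $U$ of rational half-spaces. With $F=P\cap\Z^d$,
it returns the size of $S\cap U\cap F$. In the first call $P$ is the box and
$U=\R^d$.

1) If $F$ is empty, return $0$. Otherwise use F3 to find affinely
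independent $v_0,\ldots,v_e\in F$ spanning $\mathrm{aff}\,F$, by repeatedly
searching for a point off the current span. If $e=0$, test $v_0$ and return.

2) Use the coordinates $x=v_0+\sum_{i=1}^e\lambda_i(v_i-v_0)$ on
$\mathrm{aff}\,F$. While F3 finds an $x\in F$ with some $|\lambda_i|>2$,
replace $v_i$ by $x$. Each replacement at least doubles the volume of the
simplex, so there are at most $\log_2\mu(F)$ of them. At the end $F$ lies in
the parallelepiped $\Pi$ given by $\lambda\in[-2,2]^e$.

3) Write the polynomials defining $S$ in the coordinates $\lambda$, and let
$W$ be the zero set of the product of those that do not vanish identically.
Lemma~\ref{lem:slab} gives polytopes $T_1,\ldots,T_J\subset\mathrm{aff}\,F$
that cover $W\cap\Pi$, with $J\leq\Lambda h^{-(e-1)}$.

4) In $\mathrm{aff}\,F$ form the arrangement of the hyperplanes describing
$P$, $U$, $\Pi$ and the $T_i$. A relatively open face that lies in
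$P\cap U\cap\Pi$ and outside all $T_i$ is connected and misses $W$. It is
therefore contained in $S$ or disjoint from $S$, and one rational sample
point tells which. Count the integer points of the faces contained in $S$ by
F3.

5) Add the results of the calls for
$(P\cap T_i,\ U\setminus\bigcup_{k<i}T_k)$, $i=1,\ldots,J$.

Every point of $S\cap U\cap F$ is counted exactly once.

\emph{Cost of one call.} Let $F_i=F\cap T_i$. If $F_i$ has dimension $e$,
the volume bound of the lemma gives
\begin{equation}\label{eq:shrink}
\mu(F_i)\leq\Lambda h^{e+1}\mu(\{v_0,\ldots,v_e\})
\leq\Lambda h^{e+1}\mu(F),
\end{equation}
which is at most $\mu(F)/2$. Otherwise $F_i$ is empty, or the dimension
drops and (\ref{eq:mono}) applies. The depth of the recursion is thus at most
$d+1+\log_2\mu_0$, where $\mu_0=d!\,2^dX_1\cdots X_d$.

Each level adds polynomially many inequalities to $P$ and $U$. Their bit
lengths do not accumulate, since the $v_i$ are always integer points of the
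original box. In fixed dimension an arrangement has polynomially many faces.
Hence each call takes time $(L')^{O(1)}$, apart from its recursive calls.

\emph{Number of calls.} Let $a_0=1$ and
$a_e=2(1+\Lambda h^{-d}a_{e-1})$. We show by induction on $e$, and then on
$\mu=\mu(F)$, that a call of dimension $e$ generates at most $a_e\mu^\beta$
calls, itself included. This is clear for $e=0$. For $1\leq e\leq d$ we have
$(e+1)\beta-(e-1)\geq2\delta'$, and so
\[
\Lambda h^{-(e-1)}(\Lambda h^{e+1})^\beta\leq\Lambda^2h^{2\delta'}\leq1/2.
\]
By (\ref{eq:shrink}), the children of dimension $e$ generate at most
$a_e\mu^\beta/2$ calls in total. By (\ref{eq:mono}), the other children
generate at most $\Lambda h^{-d}a_{e-1}\mu^\beta$. Together with the call
itself this is at most $a_e\mu^\beta$. Since $a_d=(L')^{O(1)}$, the theorem
follows. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:tests}.\ }
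Implied constant factors may depend on $m$, but exponents do not. Put
$d_0=\lceil4/\delta\rceil$ and
\[
d=\min\{m,d_0\},\quad\delta'=\frac{\delta}{2(d_0+1)},\quad
\beta=\frac{d-1}{d+1}+\delta'.
\]

\emph{Slicing the lattice.} The generators (\ref{eq:gen}) have length at
most $\sqrt m$, and $\det\Gamma=1/M$. Take the basis of F4, ordered by
increasing length. By Cramer's rule and Hadamard's inequality, a point
$y=\sum_il_ib_i\in[0,1)^m$ satisfies
\[
|l_i|\leq X_i:=\big\lceil\sqrt m\,2^{m(m-1)/4}/|b_i|\big\rceil.
\]
As $|b_i|=O(1)$, we have $X_i=O(1/|b_i|)$. As $\prod_i|b_i|\geq1/M$, it
follows that $V:=X_1\cdots X_m=O(M)$. Also $X_1\geq\cdots\geq X_m$, so
$X_1\cdots X_d\geq V^{d/m}$. We enumerate the integers $l_{d+1},\ldots,l_m$
in these ranges. For each choice, $y$ is an affine function of
$l=(l_1,\ldots,l_d)$.

\emph{One slice.} If $y=y(k)$ and $\nu=k+t$ with $0\leq t\leq1$, then
$\nu=My_1+t$, $E(\tau_1\nu)=E_0(t)$, and
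\[
E(\tau_i\nu)=E_0(y_i+\tau_it-o_i),\qquad i\geq2.
\]
Here $o_i=1$ if $y_i+\tau_it\geq1$, and $o_i=0$ otherwise. For each of the
$2^{m-1}$ values of $o$, the matrix $\tD$ is thus a polynomial in $(l,t)$.
Put $\tilde\chi=\det\tD$ and $Y=C\,\mathrm{adj}(\tD)B+\tilde\chi D$. Form
$\Re\tilde\chi$, $\Im\tilde\chi$ and the leading principal minors of
\begin{equation}\label{eq:minors}
\tD^*\tD-\zeta^2I,\qquad\xi^2|\tilde\chi|^2I-Y^*Y.
\end{equation}
These are real polynomials in $d+1$ variables, computable in polynomial time
by interpolation.

Compute a CAD of $\R^{d+1}$, with $t$ last, adapted to these polynomials for
all $o$ and to $t$, $t-1$, $y_i$, $y_i-1$ and $y_i+\tau_it-1$. Let $S$ be a
cell of the induced decomposition of $\R^d$ on which $y\in[0,1)^m$. As $t$
runs through $[0,1]$, the sequence of values of $o$ and of signs of the
polynomials is the same for all $l\in S$. Count the integer points of each
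such $S$ by Theorem~\ref{thm:count}. Over all slices, each
$k\in\{0,\ldots,M-1\}$ is counted once, along with its sign sequence.

\emph{The three tests.} T1 and T2 each say that one of the matrices
(\ref{eq:minors}) is always positive definite. By Sylvester's criterion,
this can be read off from the sign sequences with a nonzero count.

For T3, label a nonzero complex number by $2i\bmod8$ if its argument is
$i\pi/2$, and by $2i+1\bmod8$ if its argument lies strictly between $i\pi/2$
and $(i+1)\pi/2$. Since $\tilde\chi$ is continuous and nonzero, successive
labels in a sign sequence differ by $0$ or $\pm1$. Add these increments over
all sequences, weighted by their counts, and multiply by $\pi/4$ to get
$\Theta$. The initial label represents the argument exactly, because
$\tilde\chi$ is real at $\nu=0$. The final label represents it within
$\pi/4$.

\emph{Cost.} Up to a factor $O((L')^{c'})$, the total time is
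\[
X_{d+1}\cdots X_m\,(X_1\cdots X_d)^\beta\leq V^{1-(1-\beta)d/m}.
\]
If $d=m$, then $(1-\beta)d/m=\frac2{m+1}-\delta'\geq\frac{2-\delta}{m+1}$.
If $d=d_0<m$, then
$(1-\beta)d=2-\frac{2}{d_0+1}-d_0\delta'\geq2-\delta$. In both cases the
exponent is at most $\alpha$. Since $d\leq d_0$, the exponent $c'$ depends
only on $\delta$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:upper}.\ }
We analyse Algorithm~\ref{alg}. Throughout, $2\pi M>100nR$ and
$\eta<\zeta/2$. By (\ref{eq:eta}), T1 holds as soon as $\zeta<1/(2\kappa)$,
so $\zeta$ is halved $O(L)$ times. If $\det\Delta$ has an imaginary zero, it
has one at some $j\omega$ with $0\leq\omega\leq R$, and T1 never holds.

Once T1 holds, $\sigma_n(\Delta(2\pi j\nu))>\zeta/2$ on $[0,M]$, and there
\begin{equation}\label{eq:close}
\|G(2\pi j\nu)-\tilde G(\nu)\|\leq2g\eta/\zeta^2\leq\eps/50.
\end{equation}

(i) If $\|X\|\leq1/(100n)$, then $\det(I+X)$ is nonzero and its argument
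lies in $[-0.02,0.02]$. This applies to $\det\Delta(2\pi j\nu)/\det\tD(\nu)$
on $[0,M]$. It also applies to $\det\Delta(s)/s^n$ for $\Re s\geq0$,
$|s|\geq2\pi M$.

Let $\Theta_0$ be the change of $\arg\det\Delta(j\omega)$ over $[0,2\pi M]$.
Then $|\Theta-\Theta_0|\leq\pi/4+0.04$. Apply the argument principle to the
right half-disc of radius $2\pi M$ and use conjugate symmetry. The number
$n_+$ of unstable zeros satisfies
\[
|2\pi n_+-n\pi+2\Theta_0|\leq0.04.
\]
Hence $|n_+-n/2+\Theta/\pi|<1/2$, and step 3 is correct. At this stage
$M=O(n^3K_0)$.

(ii) By (\ref{eq:close}), bisection for the maximum of $\sigma_1(\tilde G)$,
followed by comparison with $\hat D$, gives the accuracy required in step 4.
By (\ref{eq:tail}),
\begin{equation}\label{eq:sandwich}
\gamma_M\leq\gamma\leq\max\{\gamma_M,\|D\|+g/M\}.
\end{equation}
When the algorithm stops we therefore have
$\xi-\eps/8\leq\gamma\leq\xi+5\eps/8$.

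Put $u=\gamma-\|D\|$. We claim that it stops once $g/M\leq(u+\eps)/8$. Note
that
\[
\xi+\eps/2-\hat D\geq\gamma_M-\|D\|+\eps/4.
\]
If $\gamma_M=\gamma$, the right side equals $u+\eps/4\geq g/M$. If
$\gamma_M<\gamma$, then $u\leq g/M$ by (\ref{eq:sandwich}). This forces
$g/M\leq\eps/7$, while the right side is at least $\eps/4$. The claim
follows.

Since $\bar R$ and $g$ exceed $R$ and $\|B\|\|C\|$ by factors $L^{O(1)}$ at
most, we always have $M=O(KL^{O(1)})$. Also $\log K=O(L)$. Thus the number
of tests and the length of their inputs are polynomial in $L$.
Proposition~\ref{prop:tests} gives both time bounds. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:lower}.\ }
Grouping the variables into blocks is a standard device in lower bounds
based on SETH \cite{pw}. The passage from delays to a polydisc is as in
\cite{to}. Implied constants depend on $m$.

\emph{A polynomial on the polydisc.} Take a CNF formula with $N$ variables
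and $q\geq1$ clauses. After padding, split the variables into $m$ blocks
with $b=2^{\lceil N/m\rceil}$ assignments each. Say that $\theta\in\R/\Z$
encodes assignment number $i$ of a block if
\[
i/(2b)\leq\mathrm{dist}(\theta,\Z)<(i+1)/(2b).
\]

Let $r=40qmb$. For clause $k$ and block $i$, consider the indicator of those
$\theta$ whose assignment to block $i$ makes no literal of clause $k$ true.
Let $f_{ki}$ be its convolution with the Fej\'er kernel of degree $r$. This
is an even trigonometric polynomial with values in $[0,1]$. Therefore
\[
p_{ki}(e^{-2\pi j\theta})=e^{-2\pi jr\theta}f_{ki}(\theta)
\]
defines a real polynomial $p_{ki}$ of degree at most $2r$, whose coefficient
vector has norm at most one. Put
\[
F(w)=\prod_{k=1}^q\Big(\prod_{i=1}^mw_i^r-\prod_{i=1}^mp_{ki}(w_i)\Big).
\]
At $w_i=e^{-2\pi j\theta_i}$ we have $|F|=\prod_k(1-P_k)$, where
$P_k=\prod_if_{ki}(\theta_i)$. If independent Fej\'er-distributed noise is
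added to the $\theta_i$, then $P_k$ is the probability that the encoded
assignment violates clause $k$.

If the formula is unsatisfiable, then $\sum_kP_k\geq1$. So $|F|\leq1/e$ on
the torus, and by the maximum principle on the closed unit polydisc.

Suppose it is satisfiable. For each $i$ let $\theta_i^*\in[0,1/2]$ be the
midpoint of the interval that encodes block $i$ of a satisfying assignment.
The Fej\'er kernel is at most $1/(4rx^2)$ for $0<|x|\leq1/2$, so its mass
outside $|x|\leq1/(8b)$ is at most $4b/r=1/(10qm)$. If every $\theta_i$ is
within $1/(8b)$ of $\theta_i^*$, then all $P_k\leq1/(10q)$, and
$|F|\geq0.9$.

Now round each coefficient of the $p_{ki}$ to a rational number within
$1/(1000qm(2r+1))$. This changes $F$ by less than $0.01$ on the polydisc. We
keep the same notation.

\emph{The delays.} Let $H=8b$ and $\tau_i=H^{1-i}$. In the satisfiable case
put
\[
{\textstyle \nu_0=\theta_1^*+\sum_{i=2}^m\lfloor H\theta_i^*\rfloor H^{i-2}
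\ \leq\ H^{m-1}.}
\]
Reading off digits in base $H$ shows that $\{\tau_i\nu_0\}$ is within $1/H$
of $\theta_i^*$ for every $i$. With $s_0=2\pi j\nu_0$ we get
\begin{equation}\label{eq:hit}
|F(e^{-\tau_1s_0},\ldots,e^{-\tau_ms_0})|\geq0.89.
\end{equation}

\emph{The system.} Set
\[
n=1+q(2m(2r+1)+1),\qquad T=10^4mn,
\]
and let $\rho=1000TH^{m-1}$, $\varphi(s)=\rho/(s+\rho)$ and
$w_i(s)=\varphi(s)e^{-\tau_is}$. We build an acyclic network. Each node is
one state, and applies $\varphi$ to a weighted sum of possibly delayed
earlier nodes. The first node receives the input.

A chain of $2r$ nodes linked by the delay $\tau_i$, followed by a summing
node, realizes $\varphi\,p(w_i)$ for any polynomial $p$ of degree at most
$2r$. Two parallel cascades of $m$ such blocks, followed by a subtracting
node, realize $\varphi^{m+1}$ times one factor of $F$. Placing the $q$
factors in series gives $n$ states and
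\begin{equation}\label{eq:hardG}
G=\varphi^{1+q(m+1)}F(w_1,\ldots,w_m).
\end{equation}
Here $A_0=\rho(W_0-I)$, $A_i=\rho W_i$, $B=\rho\mathbf e_1$,
$C=\mathbf e_n^T$ and $D=0$. All $W_i$ are strictly lower triangular, so the
system is exponentially stable.

Each row of a $W_i$ has norm at most $2$, and each column has at most two
nonzero entries. Hence $\|W_i\|\leq3$ and $R=O(\rho)$. The finite Neumann
series for $\Delta^{-1}$ gives $\log(2+\kappa)=O(n)$. Consequently
\begin{equation}\label{eq:sizes}
K=O(\rho)=O(q^22^N),\quad L=O(n)=O(q^22^{N/m}).
\end{equation}
The data can be written down in time $2^{2N/m}(qN)^{O(1)}$.

(i) As a polynomial in $(\varphi,w)$, the right side of (\ref{eq:hardG}) has
degree at most $n$ and is bounded by $2$ on the closed unit polydisc. By
Bernstein's inequality its partial derivatives are bounded there by $2n$.
Since $|\varphi(s_0)-1|\leq|s_0|/\rho$, replacing $\varphi(s_0)$ by $1$
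changes $G(s_0)$ by at most $2n(m+1)|s_0|/\rho<0.01$.

By (\ref{eq:hit}), a satisfiable formula thus gives
$\gamma\geq|G(s_0)|\geq0.88$. An unsatisfiable one gives $\gamma\leq0.4$,
because $|\varphi|,|w_i|\leq1$ for $\Re s\geq0$. Accuracy $1/8$ separates
the two cases. By (\ref{eq:sizes}) and $c\geq2$, an algorithm as in (i)
would decide satisfiability in time $2^{(a+c/m)N}(qN)^{O(1)}$. A $k$-CNF
formula has $O(N^k)$ distinct clauses, so this contradicts SETH.

(ii) Append to the output a chain of $T$ nodes linked by the delay
$\tau_1=1$, and feed its end back to the input with gain $2$. The
characteristic function becomes
\[
(s+\rho)^{n+T}\big(1-\Psi(s)e^{-Ts}\big),\qquad\Psi=2G\varphi^T.
\]
If the formula is unsatisfiable, then $|\Psi|\leq0.8$ for $\Re s\geq0$, and
the loop is exponentially stable. The Sherman--Morrison formula again gives
$\log(2+\kappa)=O(n)$, so (\ref{eq:sizes}) holds with $K_0$ in place of $K$.

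Suppose it is satisfiable. For $\Re s\geq0$ the derivative bounds above give
$|G'|\leq2n(1+2m)$, and hence $|\Psi'|\leq13mn$. Also
$|\varphi(s_0)^T-1|\leq T|s_0|/\rho<0.01$, so $1.5\leq|\Psi(s_0)|\leq4$. Let
$z_0$ be the principal logarithm of $\Psi(s_0)e^{-Ts_0}$. On the disc
$|z-z_0|\leq1/4$ we have $\Re z>0$ and $|z|\leq4$. For $s=s_0+z/T$ this
yields
\[
\big|\Psi(s)e^{-Ts}-e^{z_0-z}\big|\leq52mn/T<0.01,
\]
whereas $|1-e^{z_0-z}|>0.2$ on the boundary circle. By Rouch\'e's theorem
there is a characteristic root with $\Re s>0$.

Run an algorithm as in (ii) for the time allowed by (\ref{eq:sizes}). It
accepts within that time exactly when the formula is unsatisfiable. This
again contradicts SETH. \hfill$\Box$

\end{document}
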